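# The Asymptotically Optimal Rate of Decentralized Device-to-Device Secure Coded Caching at Minimum Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server fills the caches of a population of users from a library of $N$ files and then leaves. Any set of at least $L$ users must later be able to satisfy its requests by device-to-device (D2D) broadcasts, and no $\ell$ users, $1\le\ell<L$, may learn anything about the files they did not request. This requires about $N/(L-\ell)$ files of storage per user. At that storage, the decentralized scheme of Zewail and Yener has a rate linear in the number $K$ of active users. For sufficiently long files, we give one placement of size $(N+3L)/(L-\ell)$ that serves every set of $K>L$ users at sum rate at most $KL/(K-L)$, with zero error and perfect secrecy. We prove that, as $N\to\infty$, every scheme with storage $N/(L-\ell)+o(N)$ needs rate at least $(1-e^{2-K/L})\,KL/(K-L)$. This converse allows nonlinear codes, coding across files and interactive delivery. If the files are secret-shared separately with shares of minimum size, it holds for every $N\ge K$. The optimal multicast gain at minimum storage is therefore $K/L-1$, up to an error exponentially small in $K/L$.

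**Index Terms.** Device-to-device communications, coded caching, decentralized placement, secure caching, secret sharing.

## I. Introduction

Coded caching places content at the users ahead of time so that one later transmission can serve many different requests [1]. Ji, Caire and Molisch showed that the users themselves can form these transmissions, with no server present during delivery [2]. In both settings the rate stays bounded as the number of users grows. When arbitrary coded placement is allowed, the optimal rate is in general known only to within a constant factor, about two for the shared link [3].

These schemes are designed for a known set of users, which a mobile network seldom has. Random placement removes this assumption [4], and it can be combined with maximum distance separable (MDS) codes [2], [5]. In hotplug caching, the server delivers, and the number of active users is known at placement although their identities are not [6], [7]. The D2D case has a further difficulty: whichever users turn up must hold the entire library among them.

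Confidentiality has been studied in two forms. *Secure caching* hides from each user the files it did not request [8], and *secure delivery* hides all files from an outside listener [9]. For server-based secure caching there are schemes for colluding users [10] and offline users [11], and exact results at the end points and for three users [12], [13]. Zewail and Yener introduced secure caching with D2D delivery and gave an order-optimal centralized scheme [14]. Fang, Liu and Kang extended it to radius-limited networks, with a gap of at most 15 when $N\ge K$ [15].

Reference [14] also asks what can be done when the server knows only a lower bound $L$ on the number $K$ of active users. Its decentralized scheme forms groups of $L$ users and serves them one after another. With memory $N/(L-1)+3$, each group costs $L$ file transmissions, so the total is about $K$ and there is no multicast gain. With slightly less memory, a centralized design for $K=tL$ known users has rate $L$.

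There is a natural reason to expect such a loss. If every $L$ users must be self-sufficient at the least possible storage, then every $L$ caches must be essentially independent. The multicast gain in [1], [2], [4], [14], however, comes from packets that several users hold in common.

In this paper we show that almost all of the gain survives, and we determine how much is lost. We allow any set of at least $L$ users to be active, and any $\ell<L$ users to collude. The secrecy requirement of [14] is the case $\ell=1$.

- One placement with memory $(N+3L)/(L-\ell)$ achieves rate at most $KL/(K-L)$ for all $K>L$ simultaneously (Theorem 1). No scheme exists with memory below $(N-1)/(L-\ell)$.
- As $N\to\infty$, no code with memory $N/(L-\ell)+o(N)$ improves this rate by more than a fraction $e^{2-K/L}$ (Theorem 2). When the files are shared separately with minimum-size shares, $N\ge K$ suffices (Theorem 3).
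- The limiting rate $L$, for a large library and many users, is stable under a small increase of the memory per file (Theorem 4).

For $\ell=1$ and $K=tL$, the centralized gain $t$ thus becomes $t-1$, up to an exponentially small term. Where the general converses above leave a constant factor, here both the leading term of the rate and its first correction are exact for unrestricted codes.

The scheme uses packed secret sharing [16] and bivariate-polynomial keys in the manner of [17], [18]. Letting the evaluation points vary from stripe to stripe is an idea from the regenerating codes of Ye and Barg [19]. The converse reveals requested files one at a time, as in [3]. It adds auxiliary variables chosen by a Gray–Wyner type maximization [20], which play the role of the destabilizing subobjects of [21].

The results have three limits. The bounds do not meet when $K$ is comparable to $L$. The scheme needs very long files. We do not determine the tradeoff at larger memories, nor the centralized tradeoff.

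Section II gives the model, Section III the scheme, and Section IV the lower bounds. Section V compares them numerically, and Section VI concludes. We write $[n]=\{1,\dots,n\}$ and $Z_C=(Z_u)_{u\in C}$.

## II. System Model

The server holds $N\ge2$ independent uniform files $\mathbf W=(W_1,\dots,W_N)$ of $F$ bits each. There are $U$ potential users, and integers $1\le\ell<L\le U$ are fixed. None of our memory or rate bounds depends on $U$.

### A. Cache Placement Phase

**Definition 1 (Cache placement).** Using private randomness $\Theta$, the server securely gives each user $u\in[U]$ a finite-valued cache $Z_u=\phi_u(\mathbf W,\Theta)$ with $H(Z_u)\le MF$.

The server takes no further action. In particular, it cannot add keys once the active users are known.

### B. Delivery Phase

A set $A\subseteq[U]$ of $K\ge L$ users becomes active and announces demands $\mathbf d\in[N]^A$.

**Definition 2 (Coded delivery).** For each $(A,\mathbf d)$, a protocol specifies a sequence of senders $k_1,k_2,\dots$ in $A$ and the lengths of their broadcasts. The $i$th broadcast $X^{(i)}$ is a function of $Z_{k_i}$ and the earlier broadcasts. The transcript is $X=X_{A,\mathbf d}$. User $k\in A$ forms an estimate $\hat W_{d_k}$ from $(Z_k,X)$. The sum rate $R_K$ is the largest transcript length over all $|A|=K$ and all $\mathbf d$, divided by $F$.

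### C. System Requirements

**Definition 3 (Reliability and secrecy).** A scheme is $\epsilon$-good if, for every $A$ with $|A|\ge L$ and every $\mathbf d$,

$$\Pr(\hat W_{d_k}\ne W_{d_k})\le\epsilon\qquad\text{for all }k\in A, \tag{1}$$

$$I\big((W_n)_{n\notin d(C)};\,Z_C,X\big)\le\epsilon F\qquad\text{for all }C\subseteq[U],\ |C|\le\ell, \tag{2}$$

where $d(C)=\{d_k:k\in C\cap A\}$.

The coalition $C$ may contain inactive users who overhear the delivery. The case $C=\emptyset$ is secure delivery.

**Definition 4 (Optimal rate).** $R_K^*(N,M)$ is the infimum of all $R$ such that, for every $\epsilon>0$, there are $\epsilon$-good schemes with arbitrarily large $F$, memory $M$ and $R_K\le R$. The *multicast gain* of a scheme is $K/R_K$.

**Remark 1.** In [14], the active users are those who joined in sequence, and the server handles departures before delivery starts. Definition 3 asks for more, since every $L$ users must be self-sufficient. This is what a placement must provide if the users are treated interchangeably or may depart after the server has left. Our converse relies on this requirement.

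## III. Decentralized Coded Caching Scheme

Each file is cut into stripes, and each stripe is shared by a polynomial. The stripes use all possible assignments of evaluation points to the users and to the secret symbols. Hence a point that carries the share of user $k$ in one stripe carries a secret in another stripe, in which all other users keep their points.

### A. Cache Placement Phase

Put $b=L-\ell$ and $Q=U!$. Let $\mathbb F$ be a binary extension field with at least $U+2L$ elements. Let $\Sigma$ be a set of $b$ *secret labels* disjoint from $[U]$. Fix $E\subseteq\mathbb F$ with $|E|=U+b$, and let $\Pi$ be the set of bijections $\pi:[U]\cup\Sigma\to E$. A *stripe* is a pair $(\pi,c)\in\Pi\times[Q]$. File $W_n$ consists of the symbols $W_n(\pi,c,s)\in\mathbb F$, with $s\in\Sigma$, so it has $b$ symbols per stripe.

*Shares.* Independently for each file and stripe, the server draws a polynomial $f_{n,\pi,c}$ of degree less than $L$, uniformly subject to

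$$f_{n,\pi,c}(\pi(s))=W_n(\pi,c,s),\qquad s\in\Sigma. \tag{3}$$

*Keys.* Independently for each stripe, it draws a uniform polynomial $B_{\pi,c}(x,y)$ of degree less than $L$ in $x$ and less than $2L$ in $y$. We call $B_{\pi,c}(\cdot,y)$ the *column* at $y$. Fix distinct field elements $y_1,\dots,y_U,y'_1,\dots,y'_{L+b}$.

For every stripe, user $u$ stores

$$\big(f_{n,\pi,c}(\pi(u))\big)_{n\in[N]},\qquad B_{\pi,c}(\pi(u),\cdot),\qquad B_{\pi,c}(\cdot,y_u). \tag{4}$$

So it knows the value of every column at its own point $\pi(u)$, and it knows the column at $y_u$ in full. This takes $N+3L$ symbols per stripe, and therefore $M=(N+3L)/b$.

### B. Coded Delivery Phase

*1) Few active users, $L\le K\le L+b$.* For each $k\in A$ and each stripe, choose $L-1$ other active users. Each chosen user $i$ broadcasts the value at $\pi(i)$ of

$$f_{d_k,\pi,c}+B_{\pi,c}(\cdot,y_k).$$

User $k$ removes the column. Together with its own share it then has $L$ values of $f_{d_k,\pi,c}$, and it interpolates.

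*2) Many active users, $K>L+b$.* Arrange $A$ on a cycle. Each of the $K$ arcs of $L$ consecutive users is the set of senders in $Q/(K-L)$ rounds. Let $H_\nu$ be the senders in round $\nu$, and call the other active users receivers. A user lies outside $K-L$ arcs, so it is a receiver in exactly $Q$ rounds. For user $k$, number these rounds by $c_k(\nu)\in[Q]$.

For $k\in[U]$ and $s\in\Sigma$, let $\pi^{ks}$ be $\pi$ with the points of $k$ and $s$ exchanged. Then

$$\pi^{ks}(s)=\pi(k),\qquad \pi^{ks}(u)=\pi(u)\quad\text{for all }u\in[U]\setminus\{k\}. \tag{5}$$

For each round $\nu$, each $\pi\in\Pi$ and each $s\in\Sigma$, define

$$g_{\nu,\pi,s}=\sum_{k\in A\setminus H_\nu} f_{d_k,\,\pi^{ks},\,c_k(\nu)}. \tag{6}$$

Assign to it, as a one-time pad $P$, an unused column $B_{\pi,c}(\cdot,y'_j)$ with the same $\pi$. For each $\pi$ there are $Q(L+b)$ such columns. This is enough, because the number needed is

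$$\frac{QK}{K-L}\,b=Q\Big(b+\frac{bL}{K-L}\Big)\le Q(b+L).$$

Each sender $i\in H_\nu$ broadcasts $(g_{\nu,\pi,s}+P)(\pi(i))$. By (5), every term of this value can be computed from its cache. The $L$ broadcasts determine the polynomial $g_{\nu,\pi,s}+P$.

Receiver $k$ evaluates this polynomial at $\pi(k)$. It knows $P(\pi(k))$, and by (5) the terms belonging to the other receivers are among its own shares. After subtracting them it is left with

$$f_{d_k,\pi^{ks},c_k(\nu)}(\pi(k))=W_{d_k}(\pi^{ks},c_k(\nu),s), \tag{7}$$

by (3) and (5). For each $s$, the map $\pi\mapsto\pi^{ks}$ permutes $\Pi$, and $c_k(\nu)$ runs through $[Q]$. Thus user $k$ obtains every symbol of its file.

### C. Rate Calculation

A file has $bQ|\Pi|$ symbols. The first procedure sends $K(L-1)Q|\Pi|$ symbols, so its rate is $K(L-1)/b$. The second sends $L$ symbols for each of the $bQ|\Pi|K/(K-L)$ polynomials in (6), so its rate is $KL/(K-L)$. Since $b\le L-1$, we have $L/(b+1)\le(L-1)/b<L/b$. The procedure used is therefore always the one with the smaller of these two rates. With the secrecy analysis of the next subsection, this gives the following theorem.

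**Theorem 1.** *For all $N$ and $1\le\ell<L\le U$, there are linear, non-interactive, $0$-good schemes with arbitrarily large $F$ and memory*

$$M=\frac{N+3L}{L-\ell}$$

*that achieve, simultaneously for all $K\in\{L,\dots,U\}$,*

$$R_K=K\min\Big\{\frac{L-1}{L-\ell},\ \frac{L}{K-L}\Big\}. \tag{8}$$

*The second term is read as $\infty$ when $K=L$.*

### D. Secrecy Analysis

Fix $(A,\mathbf d)$ and a coalition $C$ with $|C|\le\ell$. Either procedure uses pads at no more than $L+b=2L-\ell$ values of $y$. Choose a set $J$ of $2L$ field elements containing these values and all $y_u$ with $u\in C$. Over all stripes, the columns at the points of $J$ are independent uniform polynomials of degree less than $L$. They are independent of the file polynomials, and they determine every $B_{\pi,c}$.

For each such column $P$, let $g_P$ be the polynomial it masks, with $g_P=0$ if $P$ is unused. Put $\tilde P=P+g_P$. No column is used twice, and every $g_P$ is a function of the file polynomials. Hence the family $(\tilde P)$ is uniform and independent of the file polynomials.

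Let $G$ consist of all shares cached by $C$ and all polynomials of the files in $d(C)$. We claim that $(Z_C,X)$ is a function of $G$ and $(\tilde P)$. The shares are part of $G$, and the remaining items are as follows.

- The transcript consists of values of the polynomials $\tilde P$.
- For $u\in C$, the key $B_{\pi,c}(\pi(u),\cdot)$ is interpolated from the $2L$ values $\tilde P(\pi(u))-g_P(\pi(u))$. In either procedure, each term of $g_P(\pi(u))$ is a share of user $u$ or belongs to the file that $u$ requested.
- For $u\in C$, the column at $y_u$ equals $\tilde P-g_P$, where $g_P$ is zero or a polynomial of the file that $u$ requested.

Finally, $G$ is independent of the files outside $d(C)$. Indeed, the polynomials $f_{n,\pi,c}$ are independent and uniform, and the values of one of them at the at most $L$ distinct points of $\pi(C)\cup\pi(\Sigma)$ are independent. So the mutual information in (2) is zero. This completes the proof of Theorem 1. ∎

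### E. An Illustrative Example

Let $L=2$, $\ell=1$ and $U=K=5$. Every stripe is a random line, and its secret is its height at one point. Let $E=\{a_0,\dots,a_5\}$. Consider a round in which users 4 and 5 send, and let $\pi$ put the secret at $a_0$ and user $u$ at $a_u$. The three lines in (6) were stored at the following points.

| Line | Secret | User 1 | User 2 | User 3 | User 4 | User 5 |
|---|---|---|---|---|---|---|
| $f_1$, from $W_{d_1}$ | $a_1$ | $a_0$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
| $f_2$, from $W_{d_2}$ | $a_2$ | $a_1$ | $a_0$ | $a_3$ | $a_4$ | $a_5$ |
| $f_3$, from $W_{d_3}$ | $a_3$ | $a_1$ | $a_2$ | $a_0$ | $a_4$ | $a_5$ |

Users 4 and 5 reveal the line $f_1+f_2+f_3+P$ with one symbol each. User 1 knows $f_2(a_1)$, $f_3(a_1)$ and $P(a_1)$, so it obtains its secret $f_1(a_1)$. Users 2 and 3 do the same. Two symbols serve three users, although the shares held by any two users are statistically independent. The sum rate is $10/3$.

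### F. Discussion

For $\ell=1$, the memory in Theorem 1 exceeds that of the grouping scheme in [14], at $t=1$, by $3/(L-1)$ files. In exchange, the rate never exceeds $2L$, it tends to $L$ as $K$ grows, and any users may be absent as long as $L$ remain.

Larger caches are used by running the scheme with a smaller parameter $L'$, where $\ell<L'\le L$. This takes memory $(N+3L')/(L'-\ell)$ and gives rate at most $KL'/(K-L')$.

## IV. Lower Bound

Fix an $\epsilon$-good scheme and an active set $A$ of size $K$, and write $R=R_K$. All entropies are measured in units of $F$ bits. Put $\varepsilon=\epsilon+1/F$ and $\Omega=(\mathbf W,Z_{[U]})$. In this section, a *variable* means a function of $\Omega$. Every transcript is a variable, and up to relabeling there are finitely many variables.

We use only three consequences of the model:

$$H(W_{d_k}\mid Z_k,X)\le\varepsilon,\qquad k\in A, \tag{9}$$

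$$H(\mathbf W\mid Z_C)\ge N-1-\varepsilon,\qquad |C|\le\ell, \tag{10}$$

$$H(\mathbf W\mid Z_S)\le N\varepsilon,\qquad |S|=L. \tag{11}$$

Here (9) is Fano's inequality, and (10) is (2) for a constant demand vector. For (11), let $S$ be the active set. Its transcripts are functions of $Z_S$, so Fano's inequality gives $H(W_n\mid Z_S)\le\varepsilon$ for each $n$.

### A. Near-Independence of the Caches

At minimum storage, a variable can give the average user only about a $1/L$ fraction of its entropy.

**Lemma 1.** *Let $N'=N-1-(N+1)\varepsilon$ and $\Delta=M-N'/(L-\ell)$. Then $\Delta\ge0$, and for every variable $V$ and every set $T$ of at least $L$ users,*

$$\frac1{|T|}\sum_{k\in T}I(V;Z_k)\le\frac{H(V)}{L}+\Delta. \tag{12}$$

*Proof.* Let $|S|=L$, and let $C\subset S$ with $|C|=\ell$. By (10) and (11),

$$H(Z_S)-H(Z_C)\ge I(\mathbf W;Z_S\mid Z_C)\ge N'.$$

Han's inequality [22, Sec. 17.6] states that the average of $H(Z_C)$ over these $C$ is at least $(\ell/L)H(Z_S)$. Hence

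$$LM\ge H(Z_S)\ge \frac{LN'}{L-\ell},$$

which gives $\Delta\ge0$. Moreover,

$$\sum_{k\in S}I(V;Z_k)\le LM-H(Z_S\mid V)\le LM-H(Z_S)+H(V)\le L\Delta+H(V).$$

Averaging over the $L$-subsets $S$ of $T$ gives (12). ∎

Letting $\varepsilon\to0$ shows that $M\ge(N-1)/(L-\ell)$ is necessary. The memory in Theorem 1 is thus within $(3L+1)/(L-\ell)$ files of the minimum, for every $N$.

### B. A Recursion for the Transcript

We next reveal the requested files of more and more users, and track the entropy left in the transcript. Each entropy is computed for a fixed $\mathbf d$, and $\mathbb E_{\mathbf d}$ averages the resulting numbers.

**Lemma 2.** *Fix an integer $1\le m_0\le K$, real numbers $w$ and $0\le\beta\le1+1/K$, and a distribution of $\mathbf d$. For each $\mathbf d$ in its support, let variables $Y_T$ be given for all $T\subseteq A$ with $|T|\ge m_0-1$. Suppose that whenever $|T|\ge m_0$:*

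- *(P1) $Y_T$ determines $Y_{T\setminus\{k\}}$ and $W_{d_k}$, for each $k\in T$;*
- *(P2) $\frac1{|T|}\sum_{k\in T}I(X;Z_k\mid Y_T)\le\beta H(X\mid Y_T)$;*
- *(P3) $\mathbb E_{\mathbf d}\,H(W_{d_k}\mid Z_k,Y_{T\setminus\{k\}})\ge w+\varepsilon$, for each $k\in T$.*

*Then*

$$R\ge w\sum_{j=0}^{K-m_0}\Big(1-\beta+\frac1K\Big)^j. \tag{13}$$

*Proof.* For a variable $Y$, define the contribution of sender $k$ by

$$e_k(Y)=\sum_{i:\,k_i=k}H\big(X^{(i)}\mid X^{(1)},\dots,X^{(i-1)},Y\big).$$

Refining $Y$ cannot increase $e_k(Y)$. Each broadcast of user $k$ is determined by $Z_k$ and the earlier broadcasts, so the chain rule gives

$$\sum_{k\in A}e_k(Y)=H(X\mid Y),\qquad I(X;Z_k\mid Y)\ge e_k(Y). \tag{14}$$

Let $|T|=m\ge m_0$ and $k\in T$, and write $Y'=Y_{T\setminus\{k\}}$. Then

$$
\begin{aligned}
H(X\mid Y')&=I(X;Z_k\mid Y')+I(X;W_{d_k}\mid Z_k,Y')+H(X\mid Z_k,Y',W_{d_k})\\
&\ge e_k(Y')+H(W_{d_k}\mid Z_k,Y')-\varepsilon+H(X\mid Z_k,Y_T).
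\end{aligned}\tag{15}
$$

The three terms are bounded by (14), (9) and (P1), respectively.

Let $r_m$ be the average of $H(X\mid Y_T)$ over $\mathbf d$ and all $m$-subsets $T$. Average (15) over $\mathbf d$, $T$ and $k\in T$. The left side becomes $r_{m-1}$. By (P3), the term $H(W_{d_k}\mid Z_k,Y')-\varepsilon$ contributes at least $w$. By (P2), the last term contributes at least $(1-\beta)r_m$.

It remains to bound the average of $e_k(Y')$. Choose a uniform user $k$ and, independently, a uniform $m$-subset $T^+$ of $A$. Delete $k$ from $T^+$ if it is present, and otherwise delete a uniformly chosen element. Call the result $T^-$. Given $k$, it is a uniform $(m-1)$-subset of $A\setminus\{k\}$. So $(k,T^-)$ has the same law as $(k,T\setminus\{k\})$ above. By (P1) and (14),

$$\mathbb E\,e_k(Y_{T^-})\ge\mathbb E\,e_k(Y_{T^+})=\frac{r_m}{K}.$$

We have shown that

$$r_{m-1}\ge w+\Big(1-\beta+\frac1K\Big)r_m,\qquad m_0\le m\le K. \tag{16}$$

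Since $r_K\ge0$ and $R\ge r_{m_0-1}$, iterating (16) gives (13). ∎

The term $1/K$ in (16) reflects that a user learns nothing from its own broadcasts. For $w=1$ and $\beta=1/L$, the fixed point of the recursion is exactly $KL/(K-L)$.

### C. Auxiliary Variables for Arbitrary Codes

Conditioning on a few files can make the caches dependent. Taking $Y_T$ to be just the files requested by $T$ therefore need not give (P2). We enlarge $Y_T$ until (P2) holds, and show that it remains small compared with the library.

**Lemma 3.** *Let $1\le m_0\le K$, $0\le\lambda\le1$ and $D\ge0$. Let $Y_0$ be a variable such that, for all variables $V$ and all $T\subseteq A$ with $|T|\ge m_0$,*

$$\frac1{|T|}\sum_{k\in T}I(V;Z_k\mid Y_0)\le\lambda H(V\mid Y_0)+D. \tag{17}$$

*Then, for every $0<\eta\le1/K$,*

$$R\ge\Big(1-\frac{H(Y_0)+(3K/\eta)^K(1+D)}{N}-2\varepsilon\Big)\sum_{j=0}^{K-m_0}\Big(1-\lambda-\eta+\frac1K\Big)^j. \tag{18}$$

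*Proof.* Let the demands be independent and uniform on $[N]$, and put $\beta=\lambda+\eta$. For $|T|=m_0-1$, set $Y_T=Y_0$. For larger $T$, proceed by induction on $|T|$. Let

$$V_T=(Y_{T\setminus\{k\}},W_{d_k})_{k\in T},$$

and let $Y_T$ maximize

$$\Psi_T(Y)=\frac1{|T|}\sum_{k\in T}I(Y;Z_k\mid Y_0)-\beta H(Y\mid Y_0)$$

over the variables $Y$ that determine $V_T$. Break ties by a fixed ordering of the variables. Then $Y_T$ determines $Y_0$, and its choice depends on $\mathbf d$ only through $(d_k)_{k\in T}$.

Property (P1) holds by construction. The pair $(Y_T,X)$ is also a candidate in the maximization, so $\Psi_T(Y_T,X)-\Psi_T(Y_T)\le0$. By the chain rule, this inequality is (P2).

To bound the size of $Y_T$, let $h_m$ be the largest value of $H(Y_T\mid Y_0)$ over all $|T|=m$ and all $\mathbf d$. By (17), maximality and $\beta\le2$,

$$D-\eta H(Y_T\mid Y_0)\ge\Psi_T(Y_T)\ge\Psi_T(V_T)\ge-2K(h_{m-1}+1).$$

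It follows that $h_m+1+D\le(3K/\eta)(h_{m-1}+1+D)$. Since $h_{m_0-1}=0$,

$$h_m+1\le(3K/\eta)^K(1+D)\qquad\text{for all }m. \tag{19}$$

Finally, the choice of $Y'=Y_{T\setminus\{k\}}$ does not depend on $d_k$. Fix the other demands and average over $d_k$. By (10),

$$\frac1N\sum_{n=1}^N H(W_n\mid Z_k,Y')\ge\frac{H(\mathbf W\mid Z_k)-H(Y')}{N}\ge1-\frac{1+H(Y_0)+h_{|T|-1}}{N}-\varepsilon.$$

Together with (19), this is (P3), with $w$ equal to the first factor in (18). Lemma 2 now gives the claim. ∎

### D. The Optimal Rate

For $K>L$, define

$$\theta=\Big(1-\frac1L+\frac1K\Big)^{K-L+1}\le e^{-(K-L)^2/(KL)}\le e^{2-K/L}.$$

Then

$$\sum_{j=0}^{K-L}\Big(1-\frac1L+\frac1K\Big)^j=(1-\theta)\frac{KL}{K-L}. \tag{20}$$

By Lemma 1, Lemma 3 applies with a constant $Y_0$, $m_0=L$, $\lambda=1/L$ and $D=\Delta$. Suppose that $M=N/(L-\ell)+o(N)$. First let $\varepsilon\to0$ at fixed $N$, so that $\Delta$ tends to $M-(N-1)/(L-\ell)=o(N)$. Next let $N\to\infty$, so that the first factor in (18) tends to one. Then let $\eta\to0$. Combining the result with Theorem 1 proves our main theorem.

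**Theorem 2.** *Fix $1\le\ell<L<K\le U$. Let $M_N\ge(N+3L)/(L-\ell)$ and $M_N=N/(L-\ell)+o(N)$. Then, over all schemes,*

$$(1-\theta)\frac{KL}{K-L}\le\liminf_{N\to\infty}R_K^*(N,M_N)\le\limsup_{N\to\infty}R_K^*(N,M_N)\le\frac{KL}{K-L}. \tag{21}$$

*In particular, for $t=K/L>2$, the optimal multicast gain in this limit lies between $t-1$ and $(t-1)/(1-e^{2-t})$, for every collusion level $\ell$.*

The lower bound allows the placement to be tuned to the given $K$, whereas the upper bound uses one placement for all $K$. For $\ell=1$ and integer $t\ge3$, the lower bound exceeds the centralized rate $L$ of [14], because $\theta\le e^{-(t-1)^2/t}<1/t$. So the cost of tolerating absent users cannot be avoided.

The limit in $N$ is unnecessary when each file is shared on its own, as in Section III. Call a placement *separate with minimum-size shares* if $Z_u=(S_{1,u},\dots,S_{N,u},\kappa_u)$, where:

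- the $N$ tuples $(W_n,S_{n,1},\dots,S_{n,U})$ and the key tuple $(\kappa_1,\dots,\kappa_U)$ are mutually independent;
- $H(S_{n,u})\le1/(L-\ell)$, any $\ell$ shares of a file are independent of that file, and any $L$ shares determine it.

The sharing may be nonlinear, and the keys may have any size.

For such a placement, the first step in the proof of Lemma 1 shows that any $L$ shares of a file have joint entropy at least $L/(L-\ell)$. They are therefore independent. Fix distinct demands, and let $Y_T$ consist of all keys and the entire tuples of the files requested by $T$. We apply Lemma 2 with $m_0=L$.

Property (P1) is immediate. Given $Y_T$, any $L$ caches are independent, so $\sum_{k\in S}I(X;Z_k\mid Y_T)\le H(X\mid Y_T)$ for $|S|=L$. Averaging over $S\subseteq T$ gives (P2) with $\beta=1/L$. Finally,

$$H(W_{d_k}\mid Z_k,Y_{T\setminus\{k\}})=H(W_{d_k}\mid S_{d_k,k})=1,$$

which is (P3) with $w=1-\varepsilon$. With (20), we obtain the following.

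**Theorem 3.** *Let $N\ge K>L$. Every $\epsilon$-good scheme whose placement is separate with minimum-size shares satisfies*

$$R_K\ge\Big(1-\epsilon-\frac1F\Big)(1-\theta)\frac{KL}{K-L}.$$

A small amount of extra memory per file cannot make the many-user rate drop abruptly below $L$.

**Theorem 4.** *Let $\mu=\frac1{L-\ell}+\frac\delta L$ with $\delta>0$, and let $U=U(K)\ge K$. Then, over all schemes,*

$$\liminf_{K\to\infty}\ \liminf_{N\to\infty}R_K^*(N,\mu N)\ge L\big(1+\delta-\sqrt{\delta^2+2\delta}\big)\ge L\big(1-\sqrt{2\delta}\big).$$

*Proof.* See the Appendix. ∎

**Remark 2.** Theorem 2 has a counterpart without secrecy. Let each stripe of a file be an arbitrary polynomial of degree less than $L$, and run the second delivery procedure with $L-1$ secret labels and no keys. A receiver then learns $L-1$ values of each stripe in addition to its own. This gives memory $N/L$ and rate $K(L-1)/(K-L)$ for every $K>L$.

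In the converse, (11) alone gives $H(Z_S)\ge N(1-\varepsilon)$, so (12) holds with $\Delta=M-N(1-\varepsilon)/L$. In Lemma 3, the bound $H(\mathbf W\mid Z_k)\ge N-M$ replaces (10). Hence, for $N/L\le M_N=N/L+o(N)$, (21) holds with both bounds multiplied by $1-1/L$.

## V. Numerical Results

Table I evaluates the bounds for $L=5$ and $\ell=1$ in the large-library limit. Every scheme in the table uses memory $N/4+O(1)$. The centralized scheme is designed for exactly $K$ known users and does not meet Definition 3.

**Table I. Sum rates for $L=5$ and $\ell=1$.**

| $K$ | Groups of $L$, as in [14] | Theorem 1 | Lower bound in (21) | Centralized [14] |
|---|---|---|---|---|
| 10 | 10 | 10.000 | 4.686 | 5 |
| 15 | 15 | 7.500 | 5.946 | 5 |
| 20 | 20 | 6.667 | 6.172 | 5 |
| 30 | 30 | 6.000 | 5.948 | 5 |
| 50 | 50 | 5.556 | 5.555 | 5 |
| 100 | 100 | 5.263 | 5.263 | 5 |

The two bounds are about a factor of two apart at $K=2L$ and within one percent at $K=6L$. At $K=100$, the proposed scheme sends 19 times less than grouping does.

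## VI. Conclusions

We considered secure D2D caching in which any $L$ users must be able to operate without the server. At the minimum storage this allows, any $L$ caches are essentially independent, yet the same caches can serve $K$ different requests at a total rate close to $L$. For large libraries, the optimal rate over all codes is $KL/(K-L)$ up to a relative error of at most $e^{2-K/L}$. Tolerating absent users therefore costs asymptotically one unit of multicast gain. For a fixed $L$, resisting larger coalitions raises the minimum storage and leaves this rate unchanged.

The exact rate for $K$ comparable to $L$ remains open, as does the tradeoff at larger memories. Our scheme uses $(L-\ell)\,U!\,(U+L-\ell)!$ symbols per file, and (18) is useful only when $N$ is very large relative to $K$. It would be valuable to reduce either requirement.

## Appendix: Proof of Theorem 4

Fix a large $K$ and put $m_0=K-\lfloor\sqrt K\rfloor$. For a scheme with memory $\mu N$ and for $\tau>0$, let

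$$\Phi(\tau)=\max_Y\Big\{\frac1K\sum_{k\in A}I(Y;Z_k)-\tau H(Y)\Big\},$$

where the maximum is over all variables, and let $Y^\tau$ attain it. The function $\Phi$ is nonnegative and is a maximum of finitely many affine functions. Hence $\Phi'(\tau)=-H(Y^\tau)$ at all but finitely many points. Lemma 1 gives $\Phi(1/L)\le\Delta$, and so

$$\Delta\ge\int_{1/L}^{m_0/K}H(Y^\tau)\,d\tau. \tag{22}$$

Comparing $Y^\tau$ with the pair $(Y^\tau,V)$ shows that, for every variable $V$,

$$\frac1K\sum_{k\in A}I(V;Z_k\mid Y^\tau)\le\tau H(V\mid Y^\tau).$$

All terms of the sum are nonnegative. Thus, for $\tau\le m_0/K$, condition (17) holds with $Y_0=Y^\tau$, $\lambda=K\tau/m_0$ and $D=0$. Apply Lemma 3 with $\eta=1/K$, and write

$$\rho_K(\tau)=\sum_{j=0}^{\lfloor\sqrt K\rfloor}\Big(1-\frac{K\tau}{m_0}\Big)^j.$$

Using also $H(Y^\tau)\ge0$, and writing $[x]^+=\max\{x,0\}$, we obtain

$$\frac{H(Y^\tau)}{N}\ge\Big[1-\frac{R}{\rho_K(\tau)}\Big]^+-\frac{(3K^2)^K}{N}-2\varepsilon. \tag{23}$$

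Let $\bar R_K=\liminf_{N}R_K^*(N,\mu N)$. Substitute (23) into (22) and let $\varepsilon\to0$. Then let $N\to\infty$ along a subsequence attaining $\bar R_K$. Since $\Delta/N\to\delta/L$,

$$\frac\delta L\ge\int_{1/L}^{m_0/K}\Big[1-\frac{\bar R_K}{\rho_K(\tau)}\Big]^+d\tau. \tag{24}$$

Put $\bar R=\liminf_K\bar R_K$. Theorem 1 gives $\bar R\le L$. By (9) and (10), some demand requires rate at least $(N-1-\varepsilon)/N-\varepsilon$, so $\bar R\ge1$.

For each $\tau\in(0,1)$, we have $\rho_K(\tau)\to1/\tau$ as $K\to\infty$. Fatou's lemma, applied to (24) along a subsequence attaining $\bar R$, yields

$$\frac\delta L\ge\int_{1/L}^{1}[1-\bar R\tau]^+\,d\tau=\frac{(1-\bar R/L)^2}{2\bar R}.$$

With $x=\bar R/L$, this reads $(1-x)^2\le2\delta x$. Therefore $x\ge1+\delta-\sqrt{\delta^2+2\delta}$. The second inequality of the theorem follows from $\sqrt{\delta^2+2\delta}\le\delta+\sqrt{2\delta}$. ∎
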